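# The Exact Max-Flow Min-Cut Gap of Energy Harvesting Networks With Unit-Gain Gaussian Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source sends data to a destination over a directed acyclic graph whose nodes are powered by harvested energy. Every link has rate $\ln(1+P)$ at power $P$, nodes are full-duplex, and batteries and buffers are unlimited. Vaze and Pillai observed that the max-flow of such a network can be smaller than its min-cut, where each cut is evaluated with the power allocation best for that cut. We determine the worst case exactly, for both throughput and delay. If energy arrives at $m$ distinct instants before a deadline, the min-cut over time is at most $\gamma_m$ times the maximum throughput, where $\alpha=1/\gamma_m$ solves
$$\alpha\int_0^1(1-y)^{-\alpha}e^{-\alpha y}\,dy=\frac1m .$$
No smaller factor holds for all networks. Here $\gamma_1\approx1.66$ and $\gamma_m=m+\frac12+O(1/m)$, and the bound remains valid with Gaussian multiple access constraints at the receivers. For completion time over orthogonal links with out-degree at most $\Delta$, the worst-case ratio to the cut bound is exactly $\Delta+1$, however many arrivals are allowed. An online algorithm attains this factor.

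## I. Introduction

In a wired network, the min-cut both bounds the achievable rate and locates the bottleneck. A similar description is desirable for energy harvesting (EH) networks, whose optimal schedules couple all nodes and all times. The capacity of a cut is much easier to understand, because it is a sum of independent single-transmitter problems.

Vaze and Pillai [1] studied delay minimization over a directed acyclic graph (DAG) of EH nodes, and gave a lazy online algorithm with competitive ratio arbitrarily close to $2$. Their algorithm rests on a max-flow problem in which every node divides a power budget among its outgoing links. They remark, with a four-node example, that this max-flow need not equal the min-cut. In this paper, we ask *how far apart the two can be*, both in their max-flow problem and in the EH problem from which it arises.

In prior work, max-flow is known to equal min-cut for fixed edge capacities [2], for polymatroidal constraints [3], [4], and for prescribed time-varying link availability [5]. None of these covers a budget that can be moved between links and between times. Kannan and Viswanath [6] approximate Gaussian broadcast and multiple access channels by polymatroids, losing a factor of the degree in power against the information-theoretic cut-set bound. For the max-flow problem of [1], splitting the power equally gives a gap of at most the out-degree. Optimal offline EH schedules are known for a single link [7] and for relay chains [8].

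Resources shared across time also appear in temporal graphs, where the vertex form of Menger's theorem fails [9], and where minimum separators can be approximated within the number of time steps [10]. We are not aware of an earlier degree-independent bound, or of a tight bound, for the networks of [1].

The gap has two causes. Different cuts ask a node to favour different links, and they also ask it to spend its energy at different times. To control the first, we write the logarithm as a mixture of truncated linear functions. This turns the network into a wired one, in the spirit of the signal levels of [11], and we compute the energy needed to convert a wired flow back. To control the second, we give each time interval its own copy of the energy, as [10] does with vertices. We then construct a network in which both losses occur in full at once. It uses bypasses that cost one time step each, an idea familiar from length-bounded cuts [12].

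For unit-gain links, full-duplex nodes, and unlimited batteries and buffers, we prove the following.

- With $m$ arrival instants, the min-cut over time is at most $\gamma_m<m+1$ times the maximum throughput. This also holds when incoming links share Gaussian multiple access channels.
- The factor $\gamma_m$ is best possible for every $m$ when size and degree are unrestricted, even if links are orthogonal and each node harvests at most once. In particular, the max-flow of [1] is always at least $1/\gamma_1\approx0.602$ times the min-cut, and this constant is exact.
- For orthogonal links and out-degree at most $\Delta$, an online algorithm finishes within $\Delta+1$ times the cut bound on the completion time. Even offline algorithms cannot guarantee a smaller factor. A fraction $1/\gamma_1$ of the data can be delivered online within twice the cut bound, whatever the degree.

Section II gives the model. Sections III and IV prove the upper and lower bounds for throughput, and Section V treats completion time. Section VI lists numerical values, and Section VII concludes.

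## II. System Model and Objectives

We use the model of [1], with data measured in nats. Let $G=(V,E)$ be a DAG with source $s$ and destination $d$. No edge enters $s$ or leaves $d$. The in- and out-neighbours of $u$ are $I_u$ and $O_u$. Node $u$ harvests energy $\mathsf A_u(t)$ during $[0,t]$, with finitely many arrivals in any bounded interval. Write
$$r(P)=\ln(1+P),\qquad c(x)=r^{-1}(x)=e^x-1 .$$

A *schedule* consists of powers $P_{uv}(t)\ge0$ and rates $x_{uv}(t)\ge 0$. With $B_{uv}(t)=\int_0^tx_{uv}$, it must satisfy, for all $t$,
$$x_{uv}(t)\le r(P_{uv}(t)),\tag{1}$$
$$\int_0^t\sum_{v\in O_u}P_{uv}\le \mathsf A_u(t),\tag{2}$$
$$\sum_{u\in I_v}B_{uv}(t)\ge\sum_{w\in O_v}B_{vw}(t),\qquad v\ne s,d.\tag{3}$$
The *throughput* $B(T)$ is the supremum of $\sum_{u\in I_d}B_{ud}(T)$ over all schedules.

We often use the following form of Jensen's inequality. If energy $\mathsf E$ is spent over a total time $z$, summed over edges, then at most $z\,r(\mathsf E/z)$ nats are sent, with equality at constant power. This quantity is nondecreasing and concave in $z$, is at most $\mathsf E$, and tends to $0$ as $z\to0$. We define it to be $0$ at $z=0$.

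Since nodes can store data, a cut must be allowed to change with time, as in [2].

**Definition 1.** A *cut over time* is a vector $\theta\in[0,T]^V$ with $\theta_s=0$ and $\theta_d=T$. Node $u$ joins the source side at time $\theta_u$, so edge $(u,v)$ is *cut* at time $t$ if $\theta_u\le t<\theta_v$. Set
$$\operatorname{cap}(\theta)=\sup_{P\text{ obeying (2)}}\ \sum_{(u,v)\in E}\int_{\theta_u\le t<\theta_v}r(P_{uv}(t))\,dt,\qquad C(T)=\inf_\theta\operatorname{cap}(\theta).\tag{4}$$
The supremum separates into one term for each transmitter, called its *contribution*. A cut is *static* if $\theta\in\{0,T\}^V$.

For a file of size $B_o>0$, let $T_{\rm off}$ be the infimum of the times by which some schedule delivers it. Let $T_{\rm cut}=\inf\{T>0:C(T)\ge B_o\}$. Our objective is to find the largest possible values of $C(T)/B(T)$ and $T_{\rm off}/T_{\rm cut}$.

### A. Non-orthogonal links

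In Section III we allow a more general model. The incoming edges of each node are partitioned into *channels*, and each channel $H$ is a Gaussian multiple access channel. Constraint (1) becomes
$$\sum_{e\in H'}x_e(t)\le r\Big(\sum_{e\in H'}P_e(t)\Big)\qquad\text{for all }H'\subseteq H.\tag{5}$$
The objective in (4) becomes
$$\sum_H\int_0^T r\Big(\sum_{e\in H\text{ cut at }t}P_e(t)\Big)dt .$$
Orthogonal links are the case in which every channel is a single edge.

### B. Cuts bound the throughput

**Lemma 1.** In either model, $B(T)\le C(T)$, and hence $T_{\rm cut}\le T_{\rm off}$. Moreover, let $\pi_v:[0,T)\to[0,1]$, $v\in V$, be nondecreasing functions with $\pi_s\equiv1$ and $\pi_d\equiv0$. Then every schedule satisfies
$$\sum_{u\in I_d}B_{ud}(T)\le\sum_{(u,v)\in E}\int_0^T(\pi_u(t)-\pi_v(t))^+\,x_{uv}(t)\,dt.\tag{6}$$

*Proof.* Fix a cut $\theta$. Adding (3) at time $\theta_v$ over all $v\ne s,d$ gives
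$$\sum_{u\in I_d}B_{ud}(T)\le\sum_{(u,v)\in E}\big(B_{uv}(\theta_v)-B_{uv}(\theta_u)\big)\le\sum_{(u,v)\in E}\int_{\theta_u\le t<\theta_v}x_{uv}(t)\,dt .$$
By (1) or (5), the right side is at most $\operatorname{cap}(\theta)$.

For (6), let $\xi\in(0,1)$ and apply the same inequality to $\theta_v=\inf(\{t:\pi_v(t)>\xi\}\cup\{T\})$. Apart from finitely many $t$, edge $(u,v)$ is cut exactly when $\pi_v(t)\le\xi<\pi_u(t)$. Integrating over $\xi$ gives (6). ∎

## III. Throughput and the Min-Cut

Define
$$\psi(\ell)=\int_0^\ell\frac{y\,dy}{(1+y)^2}=\ln(1+\ell)-\frac{\ell}{1+\ell},$$
and, for $0<\alpha<1$,
$$J(\alpha)=\alpha\int_0^\infty\frac{e^{\alpha\psi(\ell)}}{(1+\ell)^2}\,d\ell=\alpha\int_0^1(1-y)^{-\alpha}e^{-\alpha y}\,dy.\tag{7}$$
The two forms agree by the substitution $y=\ell/(1+\ell)$. The function $J$ increases continuously and strictly from $0$ to $\infty$. Hence, for every real $\tau>0$, there is a unique $\gamma_\tau>1$ with
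$$J(1/\gamma_\tau)=1/\tau .$$
From $\alpha<J(\alpha)<\alpha/(1-\alpha)$ we get $\tau<\gamma_\tau<\tau+1$. Expanding (7) gives $J(\alpha)=\alpha+\alpha^2/2+O(\alpha^3)$, so $\gamma_\tau=\tau+\frac12+O(1/\tau)$ as $\tau\to\infty$.

Let $t_1<\dots<t_m$ in $[0,T)$ include all instants before $T$ at which energy arrives anywhere in the network. Put $t_{m+1}=T$. *Epoch* $j$ is $[t_j,t_{j+1})$, and its length is $L_j$.

Fix $\delta>0$ and an integer $M$. Define levels $\ell_i=i\delta$ and, for $1\le i\le M$,
$$a_i=\int_{\ell_{i-1}}^{\ell_i}\frac{d\ell}{(1+\ell)^2},\qquad b_i=\psi(\ell_i)-\psi(\ell_{i-1}).$$
The identity $r(Q)=\int_0^\infty\min(Q,\ell)(1+\ell)^{-2}d\ell$ gives
$$r(Q)\le\sum_{i=1}^M\min(a_iQ,\,b_i)+\frac{Q}{1+M\delta}.\tag{8}$$
Each term of the sum is the smaller of a transmitter limit and a receiver limit, and both limits can be represented by wires.

---

**ALGORITHM LevelFlow$(\alpha,\delta,M)$**

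**Step I:** Form a wired network with vertices $(u,j)$, $(u,j,i)$ and $(H,j,i)$, for each node $u$, channel $H$, epoch $j$ and level $i$. Its arcs are as follows.

| Arc | Capacity |
|---|---|
| $(u,j)\to(u,j+1)$, for $j<m$ (storage) | $\infty$ |
| $(u,j)\to(u,j,i)$ | $a_i\mathsf A_u(t_j)$ |
| $(u,j,i)\to(H,j,i)$, for each edge $e\in H$ with tail $u$ | $\infty$ |
| $(H,j,i)\to(v,j)$, where $v$ is the receiver of $H$ | $b_iL_j$ |

**Step II:** Find a classical max-flow from $(s,1)$ to $(d,m)$. Let $W$ be its value, and let $y_{e,j,i}$ be its flows on the arcs of the third kind.

**Step III:** With $\kappa_i=\alpha e^{\alpha\psi(\ell_i)}$, use on edge $e$ throughout epoch $j$ the rate and power
$$x_e=\frac{e^{-\delta}\alpha}{L_j}\sum_iy_{e,j,i},\qquad P_e=\frac{e^{-\delta}}{L_j}\sum_i\kappa_i\,y_{e,j,i}.$$

---

**Theorem 1.** Suppose that energy arrives at no more than $m$ distinct instants in $[0,T)$. Then, with orthogonal links or with the constraints (5),
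$$B(T)\le C(T)\le\gamma_m\,B(T).$$

*Proof.* The first inequality is Lemma 1. For the second, run LevelFlow with $\alpha=1/\gamma_m$. By Lemma 3 below, node $u$ spends at most $\mathsf A_u(t_j)/m$ in epoch $j$. It therefore spends at most $\mathsf A_u(t_j)$ in the first $j$ epochs together, so (2) holds. Thus $W\le e^\delta\gamma_mB(T)$. Apply Lemma 2 below, and let $M\to\infty$ and then $\delta\to0$. ∎

**Lemma 2.** Let $\mathsf A$ be the total energy harvested before $T$. There is a cut $\theta$, with entries in $\{0,t_1,\dots,t_m,T\}$, such that
$$\operatorname{cap}(\theta)\le W+\frac{\mathsf A}{1+M\delta}.$$

*Proof.* Let $Z$ be the source side of a minimum cut of the wired network. The arcs leaving $Z$ have total capacity $W<\infty$, so no infinite arc leaves $Z$. Set $\theta_s=0$. For $u\ne s$, let $\theta_u$ be the first $t_j$ with $(u,j)\in Z$, or $T$ if there is none. The storage arcs ensure that $\theta_d=T$. They also ensure that, in epoch $j$, edge $(u,v)$ is cut exactly when $(u,j)\in Z$ and $(v,j)\notin Z$.

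Fix powers obeying (2). No energy is spent before $t_1$, and node $u$ spends at most $\mathsf A_u(t_j)$ in epoch $j$. Let $Q_{H,j}$ be the energy spent in epoch $j$ on the cut edges of $H$. By Jensen's inequality and (8), the objective defining $\operatorname{cap}(\theta)$ is at most
$$\sum_{H,j}L_j\,r(Q_{H,j}/L_j)\le\sum_{j,i}\sum_H\min(a_iQ_{H,j},\,b_iL_j)+\frac{\mathsf A}{1+M\delta}.$$

Fix $j$ and $i$, and consider the channels with $Q_{H,j}>0$.

- If $(H,j,i)\in Z$, then its outgoing arc leaves $Z$. Charge the term of $H$ to this arc, whose capacity is $b_iL_j$.
- If $(H,j,i)\notin Z$, then $(u,j,i)\notin Z$ for every transmitter $u$ of $H$. So the arc $(u,j)\to(u,j,i)$ leaves $Z$ whenever $u$ contributes to $Q_{H,j}$. Charge to this arc $a_i$ times the energy that $u$ contributes.

An arc in the second case is charged at most $a_i\mathsf A_u(t_j)$ over all channels. No arc is charged more than its capacity, so the triple sum is at most $W$. ∎

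**Lemma 3.** For every $\alpha\in(0,1)$, the output of LevelFlow satisfies (3) and (5), and delivers $e^{-\delta}\alpha W$ nats. In epoch $j$, node $u$ spends at most $J(\alpha)\mathsf A_u(t_j)$.

*Proof.* At the end of epoch $j<m$, the buffer of an intermediate node holds $e^{-\delta}\alpha$ times the flow on its storage arc. The buffer is empty at $t_1$ and at $T$, and changes linearly within epochs. This proves (3). Conservation at the vertices $(d,j)$ gives the amount delivered.

For (5), fix an epoch $j$ and a set $H'\subseteq H$. Put $Y_i=L_j^{-1}\sum_{e\in H'}y_{e,j,i}$ and $S_i=Y_1+\dots+Y_i$, with $S_0=0$. Since $Y_i\le b_i$, we have $S_i\le\psi(\ell_i)$. The derivative of $S\mapsto c(\alpha S)$ is therefore at most $\kappa_i$ on $[S_{i-1},S_i]$. As $c$ is convex and $c(0)=0$,
$$c\Big(\sum_{e\in H'}x_e\Big)=c(e^{-\delta}\alpha S_M)\le e^{-\delta}c(\alpha S_M)\le e^{-\delta}\sum_i\kappa_iY_i=\sum_{e\in H'}P_e .$$
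This is (5).

Finally, node $u$ spends at most $e^{-\delta}\sum_i\kappa_ia_i\,\mathsf A_u(t_j)$ in epoch $j$. Since $\psi'\le1$, we have $e^{-\delta}\kappa_i\le\alpha e^{\alpha\psi(\ell)}$ for $\ell\in[\ell_{i-1},\ell_i]$. By (7), $e^{-\delta}\sum_i\kappa_ia_i\le J(\alpha)$. ∎

## IV. A Matching Network

From now on, all links are orthogonal. The proof of Theorem 1 allows each node only a $1/m$ share of its energy in each epoch, and provides for every level whether or not it is used. We show that, in the worst case, neither step is wasteful.

**Theorem 2.** For every integer $m\ge1$ and every $\gamma<\gamma_m$, there are a DAG, a deadline $T$, and energy arrivals at $m$ instants such that $C(T)>\gamma B(T)$. Each node harvests at most once.

*Proof.* Fix $\alpha\in(1/\gamma_m,1)$. The network constructed below has parameters $N_0$ and $\eta$, and length $N=N_0+m\Lambda$, where $\Lambda$ depends only on $\alpha$ and $m$. By Lemmas 5 and 6,
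$$C(T)\ge\frac{1-2\eta(N+1)}{\alpha N/N_0+\eta}\,B(T),\qquad C(T)>0 .$$
Let $\eta\to0$, then $N_0\to\infty$, and then $\alpha\downarrow1/\gamma_m$. ∎

### A. A single relay

Let $F(z)=z\,r(1/z)$ be the data that one unit of energy can send in total edge time $z$.

**Lemma 4.** Let $1/\gamma_m<\alpha<1$. There are $h>0$, an integer $K$, and positive integers $\lambda_1,\dots,\lambda_K$ such that, with
$$\rho_k=F(kh)-F((k-1)h),\qquad\Phi=\sum_{k=1}^K\lambda_k\rho_k,$$
the following hold.

(a) If $X\in\mathbb R_+^K$ and $\sum_kh\,c(X_k/h)\le1/m$, then $\sum_k\lambda_kX_k\le\alpha\Phi$.

(b) If $z\in[0,1]^K$, then $F(h\sum_kz_k)\ge\sum_k\rho_kz_k$.

*Proof.* We have $F'(z)=\psi(1/z)$, which is decreasing. By Fubini's theorem,
$$\int_0^\infty c(\alpha F'(z))\,dz=\int_0^\infty\!\!\int_0^{1/z}\alpha e^{\alpha\psi(\ell)}\psi'(\ell)\,d\ell\,dz=J(\alpha)>\frac1m .$$
Choose $h$ and $K$ so that the integral of $c(\alpha F')$ over $[h,(K+1)h]$ already exceeds $1/m$.

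Write $\mathcal E(X)=\sum_kh\,c(X_k/h)$. Since $\rho_k/h\ge F'(z)$ on $[kh,(k+1)h]$, we get $\mathcal E(\alpha\rho)>1/m$. The gradient $g=\nabla\mathcal E(\alpha\rho)$ has positive entries. By convexity, every $X$ allowed in (a) satisfies
$$g\cdot(X-\alpha\rho)\le\frac1m-\mathcal E(\alpha\rho)<0 .$$
These $X$ form a compact set, so the left side stays negative when $g$ is replaced by a sufficiently close positive rational vector. Clearing denominators gives $\lambda$ and proves (a).

In (b), the difference of the two sides is concave in $z$, so it suffices to check $z\in\{0,1\}^K$. If $z$ has $n$ ones, the left side is $\rho_1+\dots+\rho_n$. This is at least the right side because the $\rho_k$ decrease. ∎

### B. The construction

We place relays on a line and give each of them links that jump forward by $\lambda_1,\dots,\lambda_K$ positions. A cut across the line meets $\lambda_k$ jumps of type $k$, so part (b) values it at $\Phi$ or more. Bypasses will force a cut to cross the line at $m$ separate places, one for each epoch. A schedule, in contrast, must share the energy of each relay among the epochs, and is limited by part (a).

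Let $\Lambda=\max_k\lambda_k$. Choose an integer $N_0\ge1$, put $N=N_0+m\Lambda$, and choose $0<\eta<1/(2N+2)$. Epoch $j$ has length $L_j=h/n_j$, for integers $n_1\le\dots\le n_m$ fixed below. Set $t_1=0$, $t_{j+1}=t_j+L_j$ and $T=t_{m+1}$.

Besides $s$ and $d$, the nodes are the following, for $1\le j\le m$, $1\le p\le N$ and $1\le k\le K$:

- a *relay* $v_p$, which receives one unit of energy at time $0$;
- a *hub* $u_{j,p}$;
- $n_j$ *connectors* of class $(j,p,k)$.

The hubs and connectors with first index $j$ are called *$j$-gates*, and $s$ also counts as a $1$-gate. Each $j$-gate receives energy $\mathsf E_j$ at time $t_j$. For $p>N$, the symbol $u_{j,p}$ means $d$.

The edges are:

- (E1) $s\to u_{1,p}$, for $1\le p\le\Lambda$;
- (E2) $u_{j,p}\to v_p$, for $p\le N$;
- (E3) $v_p\to g\to u_{j,p+\lambda_k}$, for every connector $g$ of class $(j,p,k)$;
- (E4) the bypasses $u_{j,p}\to u_{j+1,p+i}$, for $j<m$, $p\le N$ and $1\le i\le\Lambda$.

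Repeated edges into $d$ are merged. Every path from one hub to another increases the position $p$, and any cycle would contain a hub. So the graph is acyclic.

The remaining parameters are chosen in the order $n_1=1,\mathsf E_1,n_2,\mathsf E_2,\dots$. Given $n_j$, take $\mathsf E_j$ so large that
$$\eta L_j\,r\big(\mathsf E_j/(\eta L_j)\big)\ge m\Phi.\tag{9}$$
The number $\nu_j$ of edges leaving $j$-gates is already determined. If $j<m$, take $n_{j+1}\ge n_j$ so large that
$$\nu_j\,mL_{j+1}\,r\big(\mathsf E_j/(mL_{j+1})\big)\le\eta\Phi.\tag{10}$$
Since $T-t_{j+1}\le mL_{j+1}$, all $j$-gates together can send at most $\eta\Phi$ nats between $t_{j+1}$ and $T$. They send nothing before $t_j$.

**Lemma 5.** $B(T)\le m\Phi\,(\alpha N/N_0+\eta)$.

*Proof.* Let $\omega_{j,p}$ be $1-(p-j\Lambda)/N_0$, clipped to $[0,1]$. Then $\omega_{1,p}=1$ for $p\le\Lambda$, and $\omega_{j,p}=0$ for $p>N$. Also,
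$$\omega_{j',p+i}\ge\omega_{j,p}\qquad\text{for }j'>j,\ 0\le i\le\Lambda.\tag{11}$$
We apply (6) with $\pi_s\equiv1$, $\pi_d\equiv0$, and the following nondecreasing functions.

- Relay $v_p$ has value $\omega_{j,p}$ during epoch $j$.
- Hub $u_{j,p}$ has value $\omega_{j,p}$ before $t_{j+1}$, and $1$ afterwards.
- A connector of class $(j,p,k)$ has value $\omega_{j,p+\lambda_k}$ before $t_{j+1}$, and $1$ afterwards.

Consider an edge leaving a $j$-gate. During epoch $j$, its head has at least the value of its tail. The values are equal for (E1), (E2) and the second edge of (E3), and (11) covers (E4). By (10), the edges leaving all gates therefore add at most $m\eta\Phi$ to (6).

Now consider, during epoch $j$, an edge from $v_p$ to a connector of class $(j',p,k)$. If $j'<j$, the head has value $1$. If $j'>j$, the head has value at least $\omega_{j,p}$, by (11). In both cases the edge adds nothing. If $j'=j$, the drop along the edge is at most $\lambda_k/N_0$.

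Fix $p$, and let $X_{jk}$ be the data that $v_p$ sends during epoch $j$ to the connectors of class $(j,p,k)$. These transmissions have total edge time $n_jL_j=h$, so Jensen's inequality gives
$$\sum_{j,k}h\,c(X_{jk}/h)\le1 .$$
By convexity, the averages $\frac1m\sum_jX_{jk}$ satisfy the hypothesis of Lemma 4(a). Hence $v_p$ adds at most $\sum_{j,k}\lambda_kX_{jk}/N_0\le m\alpha\Phi/N_0$ to (6). Summing over the $N$ relays completes the proof. ∎

**Lemma 6.** $C(T)\ge m\Phi\,(1-2\eta(N+1))$.

*Proof.* Let $\theta$ be a cut. We may assume $\operatorname{cap}(\theta)<m\Phi$. For any node $w$, let $\theta^j_w$ be $(\theta_w-t_j)/L_j$, clipped to $[0,1]$. An edge $(w,w')$ is cut for a fraction $(\theta^j_{w'}-\theta^j_w)^+$ of epoch $j$. By (9),
$$\theta^j_w\le\theta^j_g+\eta\qquad\text{for every edge }(g,w)\text{ leaving a }j\text{-gate},\tag{12}$$
since otherwise $g$ alone would contribute at least $m\Phi$.

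Write $\sigma_{j,p}=\theta^j_{u_{j,p}}$, so that $\sigma_{j,p}=1$ for $p>N$. We claim that there are $0=q_0<q_1<\dots<q_m\le N$ with
$$\sigma_{j,\,q_{j-1}+i}\le\eta,\qquad\sigma_{j,\,q_j+i}\ge1-\eta\qquad(1\le j\le m,\ 1\le i\le\Lambda).\tag{13}$$
For $j=1$, the first inequality follows from (12) on the edges (E1). Suppose it holds for $j$. Since $\eta<1-\eta$, the number $q_j=\max\{p:\sigma_{j,p}<1-\eta\}$ exists and lies in $(q_{j-1},N]$. The second inequality holds by maximality. If $j<m$, then (12) on the bypasses gives $\theta^j_w<1$ for $w=u_{j+1,q_j+i}$. This means $\theta_w<t_{j+1}$, so $\sigma_{j+1,q_j+i}=0$. The claim follows by induction.

Fix $j$ and $p\in(q_{j-1},q_j]$. By (12), $\theta^j_{v_p}\le\sigma_{j,p}+\eta$, and $\theta^j_g\ge\sigma_{j,p+\lambda_k}-\eta$ for each connector $g$ of class $(j,p,k)$. Each of these $n_j$ edges $(v_p,g)$ is thus cut for at least a fraction
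$$z_k=(\sigma_{j,p+\lambda_k}-\sigma_{j,p}-2\eta)^+$$
of epoch $j$. Relay $v_p$ may spread its unit of energy evenly over an edge time of $h\sum_kz_k$. By Lemma 4(b), it contributes at least
$$\sum_k\rho_k\,(\sigma_{j,p+\lambda_k}-\sigma_{j,p}-2\eta).$$
The sum over $p$ telescopes, and (13) gives
$$\sum_{p=q_{j-1}+1}^{q_j}(\sigma_{j,p+\lambda_k}-\sigma_{j,p})=\sum_{i=1}^{\lambda_k}(\sigma_{j,q_j+i}-\sigma_{j,q_{j-1}+i})\ge\lambda_k(1-2\eta).$$
The ranges $(q_{j-1},q_j]$ are disjoint, so no relay is counted twice. Since $\sum_k\rho_k\le\Phi$, we obtain $\operatorname{cap}(\theta)\ge m\Phi(1-2\eta)-2\eta N\Phi$, which implies the lemma. ∎

### C. The max-flow problem with fixed powers

In the max-flow problem of [1], node $u$ has a fixed power $\mathsf P_u$, and $R^\star$ is the largest value of an $s$–$d$ flow $x$ with $\sum_{v\in O_u}c(x_{uv})\le\mathsf P_u$ for all $u$. For a set $S$ containing $s$ but not $d$, let $k_u=|O_u\setminus S|$. The min-cut is
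$$\operatorname{MC}(\mathsf P)=\min_S\sum_{u\in S}k_u\,r(\mathsf P_u/k_u).$$

**Corollary 1.** For every DAG and all powers, $R^\star\le\operatorname{MC}(\mathsf P)\le\gamma_1R^\star$. The constant $\gamma_1$ cannot be reduced.

*Proof.* Give node $u$ energy $T\mathsf P_u$ at time $0$. Averaging a schedule over time shows that $B(T)=TR^\star$, and the smallest static cut has capacity $T\operatorname{MC}(\mathsf P)$. Lemma 1 gives the first inequality. The cut in Lemma 2 is static here, so the proof of Theorem 1 gives the second.

For $m=1$, the networks of Theorem 2 receive all their energy at time $0$, and they satisfy $T\operatorname{MC}(\mathsf P)\ge C(T)>\gamma TR^\star$. ∎

## V. Online Algorithm and Completion Time

We now return to the delay-minimization problem of [1]. An online algorithm knows $G$ and $B_o$, and learns of each energy arrival when it occurs. Suppose that all out-degrees are at most $\Delta$.

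Let $D(t)$ be the value of a classical max-flow in $G$ when edges are uncapacitated and the total outflow of each node $u$ is at most
$$f_u(t)=\Delta t\cdot r\Big(\frac{\mathsf A_u(t)}{\Delta t}\Big).$$
Here $\Delta t$ is the product of $\Delta$ and $t$. Like the algorithms of [1] and [13], the following algorithm waits until enough energy has accumulated. Its stopping test is different.

---

**ALGORITHM LazyCut**

**Step I:** Remain silent until the first time $t^*$ with $D(t^*)\ge B_o$.

**Step II:** Take a flow $X$ of value $B_o$ that respects the node capacities $f_u(t^*)$.

**Step III:** During $[t^*,(\Delta+1)t^*]$, transmit on every edge $e$ at the constant rate $X_e/(\Delta t^*)$.

---

**Theorem 3.** Suppose that links are orthogonal, out-degrees are at most $\Delta$, and $T_{\rm cut}<\infty$. Then LazyCut finishes by time $(\Delta+1)T_{\rm cut}$, so
$$T_{\rm cut}\le T_{\rm off}\le(\Delta+1)\,T_{\rm cut}.$$
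For every $\Delta\ge1$, the factor $\Delta+1$ in the last inequality is best possible, even with only two arrival instants.

*Proof.* Combine Lemma 1 with Lemmas 7 and 8 below. ∎

**Lemma 7.** LazyCut is feasible, and $0<t^*\le T_{\rm cut}$.

*Proof.* We first show that $D(t)\ge C(t)$. By the max-flow min-cut theorem for node capacities [2], some set $U\subseteq V\setminus\{d\}$ meets every $s$–$d$ path and has $\sum_{u\in U}f_u(t)=D(t)$. Let $S$ be the set of nodes reachable from $s$ without using an edge whose tail is in $U$. Then $s\in S$, $d\notin S$, and every edge leaving $S$ has its tail in $U$. In the static cut defined by $S$, a node $u\in U$ has edge time at most $\Delta t$ and energy at most $\mathsf A_u(t)$. It contributes at most $f_u(t)$, so $C(t)\le D(t)$.

The function $D$ is a minimum of finitely many sums of the $f_u$. It is therefore nondecreasing and right-continuous, and tends to $0$ as $t\to0$. Hence $t^*$ exists and $0<t^*\le T_{\rm cut}$.

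Flow conservation gives (3). Since $c$ is superadditive, node $u$ spends
$$\Delta t^*\sum_{v\in O_u}c\Big(\frac{X_{uv}}{\Delta t^*}\Big)\le\Delta t^*\,c\Big(\frac{f_u(t^*)}{\Delta t^*}\Big)=\mathsf A_u(t^*).$$
All of this energy has arrived by time $t^*$. ∎

**Lemma 8.** For every $\Delta\ge1$, there are instances with maximum out-degree $\Delta$ and two arrival instants for which $T_{\rm off}/T_{\rm cut}$ is arbitrarily close to $\Delta+1$.

*Proof.* Take the edges $s\to u$, $u\to d$, and $u\to w_k\to d$ for $2\le k\le\Delta$. Fix $\delta>0$. For small $\mathsf E>0$, define $\varepsilon$ by
$$\delta\,r(\varepsilon/\delta)=\frac{\mathsf E^2}{2\delta},$$
so that $\varepsilon=O(\mathsf E^2)$ as $\mathsf E\to0$. At time $0$, node $u$ receives $\mathsf E$, while $s$ and each $w_k$ receive $\varepsilon$. At time $1$, the source receives a further $\delta\,c(\mathsf E/\delta)$. Let $B_o=\Delta\,r(\mathsf E/\Delta)$, so that
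$$\mathsf E-\frac{\mathsf E^2}{2\Delta}\le B_o\le\mathsf E.\tag{14}$$

*The cut bound.* Let $T=1+2\delta$, and let $\theta$ be any cut. One of three cases applies.

1. If $\theta_u\ge1+\delta$, then $s$ contributes at least $\mathsf E$, by transmitting during $[1,1+\delta)$.
2. Suppose $\theta_u<1+\delta$, and either $\theta_u\ge\delta$ or some $\theta_{w_k}\le1+\delta$. Edge $(u,d)$ is cut for time at least $\delta$, so $u$ contributes at least $\delta\,r(\mathsf E/\delta)\ge\mathsf E-\mathsf E^2/(2\delta)$. The source or that $w_k$ contributes at least $\mathsf E^2/(2\delta)$.
3. Otherwise, $\theta_u<\delta$ and every $\theta_{w_k}>1+\delta$. All $\Delta$ edges leaving $u$ are cut for time at least $1$, so $u$ contributes at least $B_o$.

In each case $\operatorname{cap}(\theta)\ge B_o$. Thus $T_{\rm cut}\le1+2\delta$.

*The completion time.* Take $\mathsf E$ small enough that $B_o>\Delta\varepsilon$, and consider a schedule that finishes at time $T'$. Node $u$ receives at most $\varepsilon$ nats by time $1$, so $T'>1$. The nodes $w_k$ deliver at most $(\Delta-1)\varepsilon$ nats in total. Hence edge $(u,d)$ carries some amount $X\ge B_o-\Delta\varepsilon$ during $[1,T']$.

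Node $u$ sends at least $B_o$ nats altogether. Using $c(x)\ge x+x^2/2$ and the Cauchy–Schwarz inequality,
$$\mathsf E\ge B_o+\frac{X^2}{2(T'-1)}.$$
With (14), this gives $T'\ge1+\Delta\big((B_o-\Delta\varepsilon)/\mathsf E\big)^2$. The right side tends to $1+\Delta$ as $\mathsf E\to0$. Finally, let $\delta\to0$. ∎

The dependence on the degree comes from insisting on the last part of the file. Any fixed fraction below one can be delivered within a factor that depends on neither $\Delta$ nor $m$.

**Theorem 4.** Suppose that links are orthogonal and $T_{\rm cut}<\infty$. For every $\tau>0$, an online algorithm delivers at least
$$\frac{\tau}{\gamma_\tau}B_o>\frac{\tau}{\tau+1}B_o$$
nats by time $(1+\tau)T_{\rm cut}$.

*Proof.* Let $\mathsf P(t)=(\mathsf A_u(t)/t)_{u\in V}$. By Jensen's inequality on static cuts, $t\operatorname{MC}(\mathsf P(t))\ge C(t)$. As in Lemma 7, there is a first time $t'$ at which $t'\operatorname{MC}(\mathsf P(t'))\ge B_o$, and $0<t'\le T_{\rm cut}$. The algorithm waits until $t'$.

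Consider the instance with deadline $t'$ in which each node $u$ receives $\mathsf A_u(t')$ at time $0$. Run LevelFlow on it with $\alpha=1/\gamma_\tau$. The cut in Lemma 2 is static, so $W\ge B_o-\mathsf A/(1+M\delta)$. Lemma 3 gives a constant flow of rate $e^{-\delta}W/(\gamma_\tau t')$ in which node $u$ uses power at most $\mathsf A_u(t')/(\tau t')$.

Letting $M\to\infty$ and then $\delta\to0$ shows that the max-flow with these powers is at least $B_o/(\gamma_\tau t')$. The maximum is attained, by compactness. Running a maximum flow during $[t',(1+\tau)t']$ uses only energy harvested by time $t'$, and delivers the stated amount. ∎

**Remark 1.** Theorems 3 and 4 use $T_{\rm cut}$ as the benchmark. They do not lower the competitive ratio of $2$ against $T_{\rm off}$ in [1]. Theorem 3 shows that, against the cut bound, knowledge of future arrivals does not improve the worst-case guarantee.

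## VI. Numerical Values

Substituting $z=1-y$ in (7) and expanding the exponential gives
$$J(\alpha)=\alpha e^{-\alpha}\sum_{n\ge0}\frac{\alpha^n}{n!\,(n+1-\alpha)} .$$
This series yields the following rounded values. No proof depends on them.

| $m$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Worst-case throughput gap $\gamma_m$ | 1.66 | 2.58 | 3.56 | 4.54 |
| Fraction of the file delivered in Theorem 4, with $\tau=m$ | 0.60 | 0.77 | 0.84 | 0.88 |

## VII. Conclusions

We have determined how far the max-flow min-cut equality can fail in the EH networks of [1]. For throughput with $m$ arrival instants, the worst-case gap is $\gamma_m$, and multiple access constraints do not increase it. For completion time over orthogonal links with out-degree at most $\Delta$, it is $\Delta+1$, and an online algorithm meets this bound.

Our extremal throughput networks have large degrees and widely separated epoch lengths. The exact throughput gap for bounded degree or equally spaced arrivals remains open, as do the gaps for unequal channel gains and finite batteries.
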